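# Truncated linear statistics in the β = 2 log-gas: the crossover at the infinite-order transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the observable $s=(1/N)\sum_{i>N-N'}x_i$, where $x_1<\dots<x_N$ form a log-gas at $\beta=2$ in a polynomial potential with $V''>0$, and $N'/N$ stays away from $0$ and $1$. Coulomb gas calculations predict an infinite-order phase transition at the typical value $s_0$, beyond which the gas splits in two. We determine the double scaling limit of this transition. It takes place in a window of width $1/\log^2N$, at a distance of order $1/\log N$ above $s_0$. In this window we obtain the probability density of $s$ up to a factor $1+o(1)$, in terms of an explicit crossover function that does not depend on $V$ or $N'/N$. We also prove that, conditionally on $s$, the particles near the split converge on the scale $\log N/N$ to a universal point process. To construct it, one takes a determinantal process built from the Bessel functions $K_{1/2\pm iy}$, colours its points at random, and conditions the two colours to be separated.

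## 1. Introduction

Consider $N$ charges $x_1<\dots<x_N$ on a line, confined by a potential $V$ and repelling each other logarithmically. Their equilibrium law $\mathbb P$ has a density proportional to

$$\exp\Big(-N\sum_iV(x_i)+\sum_{i\ne j}\log|x_i-x_j|\Big). \tag{1}$$

This is also the law of the eigenvalues of a unitary invariant random matrix. Throughout the paper, **$V$ is a polynomial with $V''>0$ on $\mathbb R$**. The harmonic case is the Gaussian unitary ensemble. For large $N$, the charges fill an interval $[A_0,B_0]$ with a density $\rho_V$ that is positive and analytic in the interior.

The large deviations of the rightmost charge have a third-order phase transition at $B_0$. At finite $N$ this singularity is rounded, and the Tracy–Widom law is the crossover function between the two phases [5, 6].

We are interested in the truncated linear statistic (TLS)

$$s=\frac1N\sum_{i=N-N'+1}^Nx_i,\qquad \kappa=\frac{N'}N, \tag{2}$$

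and in its probability density $\mathcal P_{N,\kappa}(s)$. Flack, Majumdar and Schehr [1] computed its rate function in the one-dimensional one-component plasma. They found a third-order transition at the typical value $s_0$: a gap opens for $s>s_0$, and a delta peak forms for $s<s_0$.

For the log-gas, the Coulomb gas calculations of Grabsch, Majumdar and Texier [2] and of Grabsch [3] give a gap on one side and a logarithmic peak on the other. The rate function then has an essential singularity, so the transition is of infinite order. Typical fluctuations are Gaussian (see [1] for the plasma and [7] for Wigner matrices) and show no trace of either transition.

What plays the role of the Tracy–Widom law here? For the plasma there is a short answer, given in Appendix A. Our goal is to answer the question for the log-gas. The Painlevé II description of gap opening [8, 9] does not apply, because pulling on $N'$ particles creates a kink in the effective potential.

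**The scaling variable.** Apply a force $\mu$ to the right of a point $c\in(A_0,B_0)$, so that the potential becomes $Q_{\mu,c}(x)=V(x)-\mu(x-c)_+$. Our sign of $\mu$ is opposite to that in [1]. For $|\mu|<\mu_0$, with $\mu_0$ small, the force balance equation

$$2\,\mathrm{p.v.}\!\int_A^B\frac{\rho(u)}{x-u}\,du=Q'(x),\qquad A<x<B, \tag{3}$$

with $Q=Q_{\mu,c}$, has a solution $\rho_{\mu,c}$ of mass one that vanishes at endpoints $A,B$ close to $A_0,B_0$. It is given explicitly in Section 3. For $\mu\neq0$ it satisfies

$$\rho_{\mu,c}(x)=\frac{\mu}{2\pi^2}\log\frac{|x-c|}{\xi}+o(1),\qquad x\to c,$$

which defines a length $\xi=\xi(\mu,c)$. For $\mu>0$ this density is negative on an exponentially small interval. We nevertheless use it as the regular background, and set

$$a=\frac{N\mu\,\xi(\mu,c)}{2\pi}. \tag{4}$$

Given $\kappa$, define $c=c(\mu)$, $s(\mu)$ and $\Phi_\kappa$ by

$$\int_c^B\rho_{\mu,c}=\kappa,\qquad s(\mu)=\int_c^Bx\,\rho_{\mu,c}(x)\,dx,\qquad \Phi_\kappa(s(\mu))=\int_0^\mu u\,s'(u)\,du. \tag{5}$$

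Put $c_0=c(0)$, $s_0=s(0)$ and $v=s'(0)$. We will see that $v>0$ and that $\Phi_\kappa$ is analytic near $s_0$. Each $s$ slightly above $s_0$ therefore determines $\mu$, $c$ and $a$.

The *critical window* is the regime where $N\to\infty$, $\kappa$ stays in a compact subset of $(0,1)$, and $a$ stays in a compact subset of $(0,\infty)$. The last condition is equivalent to

$$s-s_0=\frac{2\pi^2v\,\rho_V(c_0)}{\log N-\log\log N+O(1)}. \tag{6}$$

**The limit process.** Let $K_\nu$ be the modified Bessel function of the second kind. Consider the determinantal process on $\mathbb R$ with kernel

$$\mathcal K_a(y,y')=\frac{4a}{\pi^2}\sqrt{\cosh\pi y\,\cosh\pi y'}\;\frac{\operatorname{Im}\big[K_{\frac12+iy}(2a)\,K_{\frac12-iy'}(2a)\big]}{y-y'}. \tag{7}$$

Colour each point $y$ independently, red with probability $1/(1+e^{-2\pi y})$ and blue otherwise. Let $\mathcal O$ be the event that all blue points lie to the left of all red points. Its probability $p(a)$ is positive. Conditionally on $\mathcal O$, label the points

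$$\dots<y_{-1}<y_0<y_1<y_2<\cdots$$

so that $y_1$ is the first red one, and call their law $\mathbb Q_a$.

These objects can be computed from the Fredholm determinant

$$D_a(u,u')=\det(1-\mathcal K_a\chi),\qquad \chi(y)=\frac{\mathbf 1_{y>u}}{1+e^{2\pi y}}+\frac{\mathbf 1_{y<u'}}{1+e^{-2\pi y}}.$$

It is the probability of seeing no blue point above $u$ and no red point below $u'$. Hence $p(a)=-\iint_{u<u'}\partial_u\partial_{u'}D_a$, and the two edges $(y_0,y_1)$ of the gap have density $-\partial_u\partial_{u'}D_a/p(a)$ on $u<u'$.

**Main results.**

**Theorem 1.** *Uniformly in the critical window,*

$$\mathcal P_{N,\kappa}(s)=\frac{N}{\sqrt{2v\log N}}\;\mathcal F(a)\,e^{-N^2\Phi_\kappa(s)}\,(1+o(1)), \tag{8}$$

*where, with $\zeta$ the Riemann zeta function,*

$$\mathcal F(a)=e^{\zeta'(-1)}\,a^{-1/12}\,e^{-a^2}\,p(a). \tag{9}$$

*Moreover, $0\le1-p(a)\le e^{-4a}/(4\pi^2a)$.*

**Theorem 2.** *In the critical window, suppose that $a\to a_\infty$. Conditionally on the value $s$ of the TLS, the variables*

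$$y_j=\frac{N\mu}{2\pi}\,(x_{N-N'+j}-c),\qquad j\in\mathbb Z,$$

*converge to $\mathbb Q_{a_\infty}$ in finite-dimensional distributions. The same holds, without conditioning, under the law proportional to $e^{N^2\mu s}\,\mathbb P$.*

Thus $\mathcal F$ is the crossover function of the transition. Its tail is governed by $a^2=N^2\mu^2\xi^2/4\pi^2$, which is $N^2$ times a function with an essential singularity at $\mu=0$. This is the type of singularity predicted in [2, 3]. In contrast with the Tracy–Widom case, the window (6) does not contain the transition point. The spacings near the split are also larger than ordinary bulk spacings by a factor of order $\log N$.

Both theorems rest on a result about a determinantal gas. Write $t=N\mu$ and

$$w(x)=e^{-NV(x)}\big(1+e^{t(x-c)}\big),\qquad H(t,c)=\mathbb E\prod_{i=1}^N\big(1+e^{t(x_i-c)}\big).$$

Let $\mathcal K_N$ be the correlation kernel of the gas (1) with $e^{-NV}$ replaced by $w$. For a solution of (3), let

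$$\mathcal E[Q]=\int Q\rho-\iint\log|x-u|\,\rho(x)\rho(u)\,dx\,du.$$

**Theorem 3.** *Let $c$ stay in a compact subset of $(A_0,B_0)$, and let $\mu\in(0,\mu_0)$ be such that $a$ stays in a compact subset of $(0,\infty)$. Then, uniformly in these parameters and for bounded $y,y'$,*

$$\frac{2\pi}t\,\mathcal K_N\Big(c+\frac{2\pi y}t,\,c+\frac{2\pi y'}t\Big)=\mathcal K_a(y,y')+o(1), \tag{10}$$

$$\log H(t,c)=-N^2\big(\mathcal E[Q_{\mu,c}]-\mathcal E[V]\big)+\zeta'(-1)-\tfrac1{12}\log a-a^2+o(1). \tag{11}$$

Several ingredients have appeared elsewhere. Fermi factors arise in [4] for sums over unordered subsets of eigenvalues, and randomly marked determinantal processes are studied in [10]. A kink of the opposite sign, which attracts particles, occurs in Freud ensembles [11, 12]. The Bessel functions in (7) and the determinant $e^{-a^2}$ occur in Burnol's study of the Hankel transform [13], and a related determinant is the limit law in a last-passage model of Johansson [14]. We are not aware of an earlier derivation of (7) as a local limit of a matrix ensemble.

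The paper is organised as follows. Section 2 relates the TLS to a coloured gas with weight $w$. Section 3 studies equation (3). Section 4 proves Theorem 3, and Section 5 deduces Theorems 1 and 2. We conclude in Section 6.

## 2. The general setup: a gas of coloured particles

### 2.1 Summing over the number of selected particles

Let $S_k$ be the sum of the $k$ rightmost positions, with $S_0=0$. For $t>0$ define

$$Z_k(t)=\mathbb E\,e^{tS_k},\qquad \mathbb P_{k,t}=\frac{e^{tS_k}}{Z_k(t)}\,\mathbb P .$$

Take the gas with weight $w$. Colour each particle $x$ independently, red with probability $1/(1+e^{-t(x-c)})$ and blue otherwise. The joint law of the positions and the red set $J$ is $H^{-1}\prod_{i\in J}e^{t(x_i-c)}\,d\mathbb P$.

The event $\mathcal O$ says that $J$ consists of the $k$ rightmost particles for some $k$. If $p_N(t,c)$ denotes its probability, then

$$\sum_{k=0}^NZ_k(t)\,e^{-tck}=H(t,c)\,p_N(t,c). \tag{12}$$

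Conditionally on $\mathcal O$, the number of red particles has the law

$$\mathsf q_c(k)=\frac{Z_k(t)\,e^{-tck}}{H(t,c)\,p_N(t,c)}. \tag{13}$$

Given also this number $k$, the positions have the law $\mathbb P_{k,t}$.

### 2.2 Monotonicity and log-concavity

Two lemmas will allow us to extract a single $k$, and then a single $s$, from this mixture.

**Lemma 1.** *Under $\mathbb P_{k,t}$, the positions $(x_{N-k+j})_j$ decrease stochastically with $k$, for any set of labels $j$ and as long as these labels exist. The sequence $k\mapsto Z_k(t)$ is log-concave.*

*Proof.* For $u\in\mathbb R^{N-1}$ let

$$f(u)=\prod_{i<j}(u_j-u_i)_+^2\;\prod_ie^{-NV(u_i)}\prod_{i\ge N-k}e^{tu_i}.$$

Each pair factor is a log-concave function of a difference, so $f(u\vee u')f(u\wedge u')\ge f(u)f(u')$. By the FKG inequality [15], increasing functions are positively correlated under the density proportional to $f$.

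The law of $(x_2,\dots,x_N)$ under $\mathbb P_{k,t}$ and the law of $(x_1,\dots,x_{N-1})$ under $\mathbb P_{k+1,t}$ are proportional to $f$ multiplied, respectively, by

$$\int\prod_i(u_i-x)_+^2\,e^{-NV(x)}dx\qquad\text{and}\qquad\int\prod_i(x-u_i)_+^2\,e^{-NV(x)+tx}dx .$$

The first factor increases in $u$ and the second decreases. Hence the first law dominates the second, which proves the first claim. In particular, $Z_{k+1}/Z_k=\mathbb E_{k,t}\,e^{tx_{N-k}}$ decreases with $k$. ∎

The next lemma is standard; see [16] for the lattice case.

**Lemma 2.** *Let $f_N$ be log-concave functions such that $f_N\,dx\to f\,dx$ weakly, where $f$ is a positive multiple of a centred Gaussian density. Then $f_N(0)\to f(0)$. The same holds for log-concave sequences on lattices through $0$ whose mesh tends to zero, with masses divided by the mesh.*

*Proof.* Each $f_N$ is unimodal, and its averages over intervals converge. Its modes therefore tend to $0$. Near any $x\ne0$ it is eventually monotone, so $f_N(x)$ lies between averages over adjacent intervals and tends to $f(x)$. Concave functions that converge to a finite limit on a dense set converge everywhere. Apply this to $\log f_N$, interpolated linearly in the lattice case. ∎

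## 3. The one-interval density in the grand-canonical ensemble

From now on $c$ stays in a compact subset of $(A_0,B_0)$, and all constants are uniform in $c$. We solve (3) for two potentials, the kinked one $Q_{\mu,c}$ and the smooth one $\widetilde Q=-N^{-1}\log w$. In both cases $Q'=V'-\mu\eta$, where respectively

$$\eta(x)=\mathbf 1_{x>c}\qquad\text{or}\qquad\eta(x)=\frac1{1+e^{-t(x-c)}}.$$

In fixed small discs around $A_0$ and $B_0$, both functions are analytic and bounded, uniformly in $t\geq0$.

### 3.1 Construction

Write $[A,B]=[m-l,m+l]$. The classical endpoint conditions for (3) are

$$\int_0^\pi Q'(m+l\cos\theta)\,d\theta=0,\qquad\int_0^\pi Q'(m+l\cos\theta)\,l\cos\theta\,d\theta=2\pi. \tag{14}$$

At $\mu=0$ they describe the critical point of $\int_0^\pi V(m+l\cos\theta)\,d\theta-2\pi\log l$, whose Hessian is positive definite. The terms containing $\eta$ are analytic and uniformly bounded for $(A,B)$ near $(A_0,B_0)$. The implicit function theorem therefore gives

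$$(A,B)=(A_0,B_0)+O(\mu).$$

For the kinked potential, $A$ and $B$ are analytic in $(\mu,c)$. For $t\ge1$, the equations for the two potentials differ by $O(\mu/t)=O(1/N)$, and so do their endpoints.

Let $r(z)=\sqrt{(z-A)(z-B)}\sim z$. The solution of (3) is

$$\rho(x)=\frac{|r(x)|\,h(x)}{2\pi},\qquad h(z)=\frac1\pi\int_A^B\frac{Q'(u)-Q'(z)}{u-z}\,\frac{du}{|r(u)|}. \tag{15}$$

Put $g(z)=\int\log(z-x)\rho(x)\,dx$ and $\phi=Q-2g+\ell$, with $\ell$ chosen so that $\operatorname{Re}\phi=0$ on $[A,B]$. Then $\phi'=rh$ near the endpoints and on $\mathbb R\setminus[A,B]$.

In these regions the difference quotients of $\eta$ in (15) are bounded. Near the endpoints, $h$ is thus analytic and within $O(\mu)$ of its unperturbed value. On $\mathbb R\setminus(A,B)$ we have $h\ge\min V''-O(\mu)>0$. In particular, both edges are regular square-root edges and $\operatorname{Re}\phi>0$ outside $[A,B]$.

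### 3.2 Behaviour near the point $c$

Let $\varrho$ be the part of $\rho$ in (15) that comes from $V'$. It equals $\rho_V+O(\mu)$ in a complex neighbourhood of $c$. Evaluating (15) for a step function and superposing steps gives

$$\rho(x)=\varrho(x)-\frac\mu{2\pi^2}\int_{\mathbb R}\log\frac{\Lambda(x,u)}{|x-u|}\,d\eta(u). \tag{16}$$

Here

$$\Lambda(x,u)=\frac{\big(\sqrt{(x-A)(B-u)}+\sqrt{(u-A)(B-x)}\big)^2}{B-A}\quad\text{for }u\in[A,B],$$

and $\Lambda(x,u)=|x-u|$ for other $u$. For the kinked potential this shows that

$$\xi=\frac{4(c-A)(B-c)}{B-A}\,e^{-2\pi^2\varrho(c)/\mu}.$$

Consequently, for $\mu>0$,

$$\log a=\log t-\tau+j(\mu,c),\qquad \tau=\frac{2\pi^2\rho_V(c)}\mu, \tag{17}$$

where $j$ is analytic near $\mu=0$. Thus $\log a$ is bounded exactly when $\tau=\log N-\log\log N+O(1)$.

Set $y=t(x-c)/2\pi$, and let $\psi=\Gamma'/\Gamma$. We use the classical integral

$$\frac\pi2\int_{\mathbb R}\frac{\log|y-u|}{\cosh^2\pi u}\,du=\operatorname{Re}\psi(\tfrac12+iy).$$

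It turns (16) into

$$N\rho(x)\,dx=\frac{L(y)-\lambda(x)}\pi\,dy,\qquad L(y)=\begin{cases}\log|y|&\text{for }Q_{\mu,c},\\ \operatorname{Re}\psi(\frac12+iy)&\text{for }\widetilde Q,\end{cases} \tag{18}$$

where

$$\lambda(x)=\log\frac t{2\pi}-\frac{2\pi^2\varrho(x)}\mu+\int\log\Lambda(x,u)\,d\eta(u).$$

For both potentials and $t\ge1$, the function $\lambda$ is analytic in a fixed disc around $c$, and

$$\lambda(z)=\log t-\frac{2\pi^2\rho_V(z)}\mu+O(1),\qquad\lambda'(z)=O(1/\mu),\qquad\lambda(c)=\log a+O(1/t). \tag{19}$$

The last estimate uses the fact that the two sets of endpoints differ by $O(\mu/t)$.

### 3.3 The energy

**Lemma 3.** *If the endpoints for two of the above potentials $Q_1,Q_2$ differ by at most $\epsilon$, then*

$$\mathcal E[Q_2]-\mathcal E[Q_1]=\tfrac12\int(Q_2-Q_1)(\rho_1+\rho_2)+O(\epsilon^3).$$

*Proof.* The energy is quadratic and the two masses are equal, so the remainder is exactly $\frac12\int\operatorname{Re}(\phi_1+\phi_2)(\rho_2-\rho_1)$. The integrand vanishes outside the symmetric difference of the supports. That set has length $O(\epsilon)$, and on it the integrand is $O(\epsilon^{3/2}\epsilon^{1/2})$. ∎

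In particular, the derivative of $\mathcal E$ with respect to a parameter is $\int\rho\,\partial Q$. With $\mathcal N(\mu,c)=\int_c^B\rho_{\mu,c}$, we obtain

$$\partial_c\,\mathcal E[Q_{\mu,c}]=\mu\,\mathcal N(\mu,c),\qquad\partial_\mu\mathcal E[Q_{\mu,c}]=-\int(x-c)_+\,\rho_{\mu,c}. \tag{20}$$

Substituting $x=c+(B-c)u$ in (16) shows that $\mathcal N$ and $\int_c^Bx\rho_{\mu,c}$ are analytic in $(\mu,c)$. Since $\partial_c\mathcal N(0,c)=-\rho_V(c)\neq0$, the functions $c(\mu)$ and $s(\mu)$ are analytic. By (20), along $c=c(\mu)$,

$$\mu c\kappa-\mathcal E[Q_{\mu,c}]+\mathcal E[V]=\int_0^\mu s(u)\,du=\mu s(\mu)-\Phi_\kappa(s(\mu)). \tag{21}$$

To see that $v>0$, write $s=\kappa c+\int(x-c)_+\rho_{\mu,c}$. At $\mu=0$ this expression is stationary in $c$. Hence $v=\int(x-c_0)_+\dot\rho$, where $\dot\rho=\partial_\mu\rho_{\mu,c_0}|_{\mu=0}$. The density $\dot\rho$ has mass zero, and by (3),

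$$2\int\log|x-u|\,\dot\rho(u)\,du=-(x-c_0)_++\text{const}\qquad\text{on }(A_0,B_0).$$

Therefore $v=-2\iint\log|x-u|\,\dot\rho(x)\dot\rho(u)\,dx\,du>0$. It follows that $\Phi_\kappa$ is analytic, and (17) gives (6).

Finally, assume the conditions of Theorem 3. We have $\widetilde Q=Q_{\mu,c}-\omega(y)/N$ with $\omega(y)=\log(1+e^{-2\pi|y|})$. Apply Lemma 3 with $\epsilon=O(1/N)$. The region $|y|>\log N$ contributes $o(1)$ after multiplication by $N^2$. In the remaining region, $\lambda(x)=\log a+o(1)$ by (19). Thus

$$\begin{aligned}-N^2\big(\mathcal E[\widetilde Q]-\mathcal E[Q_{\mu,c}]\big)&=\frac1{2\pi}\int\omega(y)\big[\log|y|+\operatorname{Re}\psi(\tfrac12+iy)-2\log a\big]dy+o(1)\\&=\zeta'(-1)-\tfrac1{12}\log a+o(1).\end{aligned} \tag{22}$$

The integral is evaluated in Appendix B.

## 4. Large $N$ analysis of the coloured gas

In this section $A,B,\rho,g,\phi,\lambda$ refer to the smooth potential $\widetilde Q$. Let $(t_*,c)$ satisfy the conditions of Theorem 3. We treat all $0\le t\le t_*$ at once, so that $\tau\ge\log N-\log\log N-C$.

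### 4.1 The Riemann–Hilbert problem

We use the steepest descent method in the form of [17, 18]. Let $\sigma_2,\sigma_3$ be the usual Pauli matrices. Let $Y$ be the Fokas–Its–Kitaev matrix [19]: it is analytic off $\mathbb R$, behaves as $(I+O(1/z))z^{N\sigma_3}$ at infinity, and satisfies $Y_+=Y_-\begin{pmatrix}1&w\\0&1\end{pmatrix}$. If $\mathbf Y$ is its first column, then

$$\mathcal K_N(x,x')=\sqrt{w(x)w(x')}\,\frac{\det(\mathbf Y(x'),\mathbf Y(x))}{2\pi i\,(x-x')},\qquad W(z):=\int\frac{\mathcal K_N(x,x)}{z-x}dx=(Y^{-1}Y')_{11}. \tag{23}$$

The matrix $T=e^{-N\ell\sigma_3/2}\,Y\,e^{-N(g-\ell/2)\sigma_3}$ tends to $I$ at infinity. Its jumps are

$$\begin{pmatrix}e^{N\phi_+}&1\\0&e^{N\phi_-}\end{pmatrix}\ \text{on }(A,B),\qquad\begin{pmatrix}1&e^{-N\phi}\\0&1\end{pmatrix}\ \text{on the rest of }\mathbb R, \tag{24}$$

where $\phi_\pm(x)=\mp2\pi i\int_x^B\rho$. This step does not require $\rho\ge0$. The function $e^{N\phi}=e^{N\ell-2Ng}/w$ is meromorphic off $[A,B]$, with poles at $y\in i(\mathbb Z+\frac12)$.

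Fix a small $\delta>0$, and suppose first that $t\ge2\pi/\delta$. Let $D$ be a disc centred at $c$, with radius in $[\delta,2\delta]$, such that $|y|$ equals an integer $n$ on $\partial D$. Open thin lenses along $(A,B)\setminus D$, with lips that end on $\partial D$ and lie in $|\operatorname{Im}z|\le|\operatorname{Re}z-c|$.

If $t<2\pi/\delta$, omit $D$ and open a single lens inside $|\operatorname{Im}z|<\delta/4$. All terms below that come from $D$ are then absent.

Let $\widehat T=T\begin{pmatrix}1&0\\\mp e^{N\phi}&1\end{pmatrix}$ in the upper and lower parts of the lenses, and $\widehat T=T$ elsewhere. On $(A,B)\setminus D$ its jump is $i\sigma_2$. This is also the jump of

$$M(z)=\gamma(z)^{\sigma_2},\qquad\gamma(z)=\Big(\frac{z-B}{z-A}\Big)^{1/4}.$$

Consider the lips away from $A$ and $B$, and the arcs of $\partial D$ outside the lenses. They lie in a compact set on which the unperturbed $\operatorname{Re}\phi$ is negative. On them, $y$ stays away from $i(\mathbb Z+\frac12)$, so that $N^{-1}\log|1+e^{2\pi y}|=O(\mu+1/N)$. Hence $e^{N\phi}$ is exponentially small in $N$ on all these curves.

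In fixed discs around $A$ and $B$ we use the Airy solutions $P_{\rm e}$ of [17, 18], which apply because $h$ is analytic there and positive at the endpoints. They have the jumps of $\widehat T$, and on the boundary circles

$$P_{\rm e}M^{-1}=I+\Delta_{\rm e}/N+O(N^{-2}).$$

The matrix $\Delta_{\rm e}$ is meromorphic, with a pole only at the endpoint. It is a constant matrix conjugated by $M$ and divided by the integral of $rh$ from that endpoint. On the circles it therefore differs by $O(\mu)$ from its value at $t=0$, which does not depend on $N$.

### 4.2 The local solution at $c$

In $D$ define

$$\log b(z)=\frac1{z-c}\int_c^z\lambda,\qquad\nu_\pm=\tfrac12\pm iy,\qquad G_\pm=\Gamma(\nu_\mp)\,b^{\pm iy},\qquad\Theta=\pi N\int_c^B\rho .$$

Then $G_+G_-=\pi/\cosh\pi y$. Integrating (18) and continuing meromorphically gives the exact identity

$$e^{N\phi}=e^{\mp2i\Theta}\,G_\mp/G_\pm,\qquad z\in D,\quad\pm\operatorname{Im}z>0. \tag{25}$$

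Consider the following vectors. All Bessel functions are evaluated at $2b$, on the branch fixed by $\log b$:

$$\mathbf k=2\sqrt b\begin{pmatrix}K_{\nu_-}\\K_{\nu_+}\end{pmatrix},\qquad\mathbf i_+=\sqrt b\begin{pmatrix}-I_{\nu_-}\\I_{-\nu_+}\end{pmatrix},\qquad\mathbf i_-=\sqrt b\begin{pmatrix}-I_{-\nu_-}\\I_{\nu_+}\end{pmatrix}.$$

They are analytic in $D$. The identities $2\sin(\pi\nu)K_\nu=\pi(I_{-\nu}-I_\nu)$ and $(K_\nu I_{\nu-1}+K_{\nu-1}I_\nu)(u)=1/u$ give

$$\mathbf k=G_+G_-(\mathbf i_+-\mathbf i_-),\qquad\det(\mathbf k,\mathbf i_\pm)=1. \tag{26}$$

Let $U$ be the analytic continuation to $D$ of $Me^{i\Theta\sigma_3}$ from the upper half-plane. Define

$$P=U\,(\mathbf k,\mathbf i_\pm)\,\big(e^{\pm i\Theta}G_\pm\big)^{-\sigma_3},\qquad\pm\operatorname{Im}z>0 .$$

The function $G_\pm$ has neither zeros nor poles in its half-disc. So $P$ is analytic there and has determinant one. By (25) and (26), $P$ has exactly the jump (24) on the diameter.

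For the matching, put $\Xi=(-G_-\mathbf i_-,\,G_+\mathbf i_+)$. Equations (25) and (26) give

$$\mathbf k=\Xi\begin{pmatrix}G_+\\G_-\end{pmatrix},\qquad P=U\,\Xi\,U^{-1}M\begin{pmatrix}1&0\\\pm e^{N\phi}&1\end{pmatrix}. \tag{27}$$

The power series of $I_\nu$ yields

$$\Xi=\sum_{k\ge0}\frac{b^{2k}}{k!}\begin{pmatrix}1/(\nu_+)_k&-b/(\nu_-)_{k+1}\\-b/(\nu_+)_{k+1}&1/(\nu_-)_k\end{pmatrix}, \tag{28}$$

where $(\nu)_k=\nu(\nu+1)\cdots(\nu+k-1)$. On $\partial D$,

$$|(\nu_\pm)_k|\ge\prod_{j<k}|n-j-\tfrac12|\ge\Big(\frac n{8e}\Big)^k.$$

Indeed, for $k\le n/2$ each factor is at least $n/2$, and for $k>n/2$ the product is at least $k!/4^k$.

Choose $\delta$ so small that $\operatorname{Re}\rho_V(z)\ge0.96\,\rho_V(c)$ for $|z-c|\le2\delta$. By (19), $|b|\le Cte^{-0.96\tau}$ in $\overline D$. Since $n\asymp t\le N$,

$$\varepsilon:=\max_{\partial D}\frac{|b|+|b|^2}n=O(N^{-0.9}).$$

If $t\le N^{0.9}$, then $\varepsilon$ is smaller than every power of $1/N$. In all cases, therefore, $\varepsilon^2+\varepsilon/n=O(N^{-3/2})$, and (28) gives

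$$\Xi=I+\frac{X(b)}{iy}+O(N^{-3/2})\quad\text{on }\partial D,\qquad X(b)=\begin{pmatrix}b^2&b\\-b&-b^2\end{pmatrix}. \tag{29}$$

Let $R=TP^{-1}$ in $D$, $R=\widehat TP_{\rm e}^{-1}$ in the endpoint discs, and $R=\widehat TM^{-1}$ elsewhere. By (27), $R_{\rm out}=R_{\rm in}\,U\Xi U^{-1}$ on $\partial D$, up to exponentially small errors. Apart from the three circles, all jumps of $R$ are exponentially close to $I$ in $L^1\cap L^\infty$.

The small-norm theorem [17, 18] expresses $R-I$ as the Cauchy integral of the jump minus $I$, up to an error quadratic in the size of the jump. It gives $R=I+O(N^{-0.9})$. Evaluating the Cauchy integrals by residues gives, away from the discs and lenses,

$$R(z)=I+\frac{R_{\rm e}(z)}N+\frac{2\pi}{it(z-c)}\,U(c)X(b_0)U(c)^{-1}+O(N^{-3/2}). \tag{30}$$

Here $b_0=b(c)$, and $R_{\rm e}$ is the sum of the principal parts of $\Delta_{\rm e}$ at $A$ and $B$. The jumps are analytic, so (30) holds up to the real axis and can be differentiated.

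### 4.3 The kernel

Take $t=t_*$. Undoing the transformations gives, for real $x\in D$,

$$\sqrt{w}\,\mathbf Y=e^{N\ell\sigma_3/2}\,R\,U\,\sqrt{\frac{\cosh\pi y}\pi}\;\mathbf k. \tag{31}$$

The matrix $RU$ is analytic and bounded in $D$, with determinant one. For complex $|y|\le2\log N$ we have $RU=(RU)(c)+o(1)$ and, by (19), $b=a+o(1)$. Inserting (31) into (23) proves (10). Convergence on the diagonal follows from analyticity.

We also need a crude bound further from $c$. The formula $K_\nu(z)=\int_0^\infty e^{-z\cosh u}\cosh(\nu u)\,du$ shows that $\mathbf k$ is bounded for $|y|\le2\log N$ and $|\operatorname{Im}y|\le1$. Cauchy's estimate then gives

$$\frac{2\pi}t\,\mathcal K_N(x,x)\le C\cosh\pi y,\qquad|y|\le\log N. \tag{32}$$

### 4.4 The partition function

Let $\varphi(z)=(z-c)V'(z)$. Integration by parts along the vector field $\sum_i(x_i-c)\partial_i$ gives

$$t\,\partial_t\log H=N\int\varphi(x)\,\mathcal K_N(x,x)\,dx-N^2 .$$

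Multiplying (3) by $(x-c)\rho(x)$ and integrating gives $\int(x-c)\widetilde Q'\rho=1$. By Lemma 3, $-t\,\partial_t\mathcal E[\widetilde Q]=\int\varphi\rho-1$. Hence

$$t\,\partial_t\big(\log H+N^2\mathcal E[\widetilde Q]\big)=\frac N{2\pi i}\oint\varphi\,(W-Ng')\,dz+O(N^{-1}), \tag{33}$$

where the contour is a large fixed circle. The real line outside it contributes an exponentially small error, because $\mathcal K_N(x,x)=O(e^{-N\operatorname{Re}\phi(x)})$ there.

Since $(M^{-1}M')_{11}=0$, we have $W-Ng'=(M^{-1}R^{-1}R'M)_{11}$. We insert (30) and treat its two terms in turn.

*The endpoints.* The term $R_{\rm e}/N$ contributes $\mathcal A+O(\mu)$ to (33), where $\mathcal A$ depends on neither $N$ nor $t$. At $t=0$ the left side of (33) vanishes and there is no disc $D$. So $\mathcal A=O(N^{-1/2})$ for every large $N$, and therefore $\mathcal A=0$.

*The point $c$.* With $q=\gamma(z)/\gamma_+(c)$, the contribution to $W-Ng'$ is

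$$-\frac{2\pi}{it(z-c)^2}\Big[b_0^2\,\frac{q^2+q^{-2}}2-b_0\sin(2\Theta)\,\frac{q^2-q^{-2}}2\Big].$$

Here

$$q^2=\frac{(z-B)(c-A)}{i\,|r(c)|\,r(z)},\qquad q^{-2}=\frac{(z-A)(c-B)}{i\,|r(c)|\,r(z)}.$$

Both numerators are linear in $z$ and equal $-|r(c)|^2$ at $z=c$. Also, $b_0$ is bounded, by (17) and (19). The contribution is therefore

$$-\frac{2\pi b_0^2\,|r(c)|}{t\,(z-c)^2\,r(z)}+\frac{C_t}{t\,(z-c)\,r(z)},$$

with a constant $C_t=O(b_0)$. By (15) and (14), respectively,

$$\frac1{2\pi i}\oint\frac{V'(z)\,dz}{(z-c)r(z)}=\frac{2\pi\varrho(c)}{|r(c)|},\qquad\frac1{2\pi i}\oint\frac{V'(z)\,dz}{r(z)}=O(\mu).$$

Using $N/t=1/\mu$ and $\varrho(c)=\rho_V(c)+O(\mu)$, we find

$$t\,\partial_t\big(\log H+N^2\mathcal E[\widetilde Q]\big)=-2\tau\,b_0^2+O\big(b_0+\mu+N^{-1/2}\big). \tag{34}$$

We integrate this against $dt/t=-d\tau/\tau$, from $t=N^{-2}$ to $t_*$. Let stars denote values at $t_*$. By (17) and (19),

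$$b_0=a_*\,\frac{\tau_*}\tau\,e^{\tau_*-\tau}\,e^{O(\mu_*+1/t)}\qquad\text{for }t\ge2\pi/\delta .$$

By dominated convergence, the main term integrates to $-a_*^2+o(1)$. The errors integrate to $O(1/\tau_*+\mu_*+N^{-1/2}\log N)=o(1)$.

At $t=N^{-2}$, both $\log H$ and $-N^2(\mathcal E[\widetilde Q]-\mathcal E[V])$ equal $N\log2+o(1)$. For the first, use the elementary bound $\mathbb Ee^{N\sum|x_i-c|}\le e^{CN^2}$ and Jensen's inequality. For the second, use Lemma 3. Therefore, at $t=t_*$,

$$\log H=-N^2\big(\mathcal E[\widetilde Q]-\mathcal E[V]\big)-a^2+o(1).$$

Together with (22), this proves (11) and completes the proof of Theorem 3. ∎

## 5. Exact crossover function and limit process

It suffices to argue along subsequences on which $\kappa$ and $a$ converge. We use the same letters for their limits.

### 5.1 Separating the colours

By (10), the rescaled gas with weight $w$ converges locally to the determinantal process with kernel $\mathcal K_a$. The same is true after colouring.

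Equations (27) and (28), with $b=a$ fixed, give

$$\mathcal K_a(y,y)=\frac1\pi\log\frac{|y|}a+o(1),\qquad|y|\to\infty.$$

For a determinantal process with a symmetric kernel, the variance of a count is at most its mean. The limit process thus has infinitely many points on each half-line, almost surely.

Call a point *misplaced* if it is red and negative, or blue and positive. A point at $y$ is misplaced with probability $1/(1+e^{2\pi|y|})$. These probabilities are almost surely summable over the limit process. So with positive probability no point is misplaced, and $p(a)>0$.

By (32), the expected number of misplaced particles with $|y|>Y_0$ in the finite gas is at most $Ce^{-\pi Y_0}+N^{1-2\pi}$. When there is no such particle, the event $\mathcal O$ depends only on the configuration in $[-Y_0,Y_0]$. Letting $N\to\infty$ and then $Y_0\to\infty$ gives

$$p_N(t,c)=p(a)+o(1),\qquad\sum_k\mathsf q_c(k)\,\mathbb P_{k,t}\ \Longrightarrow\ \mathbb Q_a. \tag{35}$$

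In the second statement, the particles are rescaled and labelled from the first red one. The same argument shows that $p$ is continuous.

The recurrence $K_\nu'(u)=-K_{\nu-1}(u)-\nu K_\nu(u)/u$ implies

$$\partial_u\operatorname{Im}\big[uK_{\frac12+iy}K_{\frac12-iy'}\big]=-(y-y')\operatorname{Re}\big[K_{\frac12+iy}K_{\frac12-iy'}\big].$$

It follows that

$$\mathcal K_a(y,y)=\frac2{\pi^2}\cosh(\pi y)\int_{2a}^\infty|K_{\frac12+iy}(u)|^2\,du .$$

Since $|K_{1/2+iy}(u)|^2\le K_{1/2}(u)^2=\pi e^{-2u}/2u$, we obtain the bound stated in Theorem 1:

$$1-p(a)\le\int\frac{\mathcal K_a(y,y)}{1+e^{2\pi|y|}}\,dy\le\frac1{\pi^2}\int_{2a}^\infty e^{-2u}\,\frac{du}u\le\frac{e^{-4a}}{4\pi^2a}.$$

### 5.2 Fixing the number of selected particles

Take $c=c(\mu)$, so that $N\mathcal N(\mu,c)=N'$. For bounded $\theta$, replacing $c$ by $c-\theta/t$ changes $\log a$ by $O(1/(t\mu))=o(1)$. Apply (11), (12) and (35) at both points, and expand the energy using (20). Uniformly for bounded $\theta$, this gives

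$$\sum_k\mathsf q_c(k)\,e^{\theta(k-N')}=e^{\theta^2\Sigma^2/2+o(1)},\qquad\Sigma^2=-\frac{\partial_c\mathcal N}\mu\sim\frac{\log N}{2\pi^2}. \tag{36}$$

The Taylor remainder is $O(N^2\mu/t^3)=o(1)$.

Thus $(k-N')/\Sigma$ is asymptotically standard Gaussian. The law $\mathsf q_c$ is log-concave by Lemma 1, so Lemma 2 gives

$$\mathsf q_c(N')\sim\frac1{\sqrt{2\pi\Sigma^2}}\sim\sqrt{\frac\pi{\log N}}.$$

Inserting this into (13), and using (11), (21) and (35), we find

$$Z_{N'}(N\mu)=\sqrt{\frac\pi{\log N}}\;\mathcal F(a)\,\exp\Big(N^2\int_0^\mu s(u)\,du\Big)\,(1+o(1)). \tag{37}$$

We now turn to the positions. Fix $\theta>0$ and put $c_\pm=c\pm\theta/t$. Since $\mathsf q_{c_\pm}(k)$ is proportional to $\mathsf q_c(k)e^{\mp\theta(k-N')}$, equation (36) shows that

$$\mathsf q_{c_+}(k\ge N')+\mathsf q_{c_-}(k\le N')\le2e^{-\theta^2\Sigma^2/2+o(1)}\longrightarrow0 .$$

Let $F$ be a bounded, continuous, increasing function of finitely many $y_j$. By Lemma 1, $\mathbb E_{N',t}F$ lies, up to $o(1)$, between the expectations of $F$ in the mixtures with weights $\mathsf q_{c_-}$ and $\mathsf q_{c_+}$. Applying (35) at $c_\pm$ gives

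$$\int F\big(y-\tfrac\theta{2\pi}\big)\,d\mathbb Q_a\le\liminf\mathbb E_{N',t}F\le\limsup\mathbb E_{N',t}F\le\int F\big(y+\tfrac\theta{2\pi}\big)\,d\mathbb Q_a .$$

Let $\theta\to0$. Such functions $F$ determine weak convergence, so this proves Theorem 2 for the tilted law $\mathbb P_{N',t}$.

### 5.3 Fixing the value of the TLS

Let $s=s(\mu)$ and $\Delta=S_{N'}-Ns$. Let $\mathcal C$ be either the sure event, or an event that restricts finitely many $y_j$ to intervals and has $\mathbb Q_a(\mathcal C)>0$. The marginals of $\mathbb Q_a$ have no atoms, so $\mathcal C$ is a continuity set.

For fixed real $\theta$, replace $t$ by $t+\theta$. This changes $\log a$ by $o(1)$, and changes $c(\mu)$ by $O(1/N)=o(1/t)$. The limit law of the $y_j$ is therefore the same. By (37) and Section 5.2,

$$\mathbb E_{N',t}\big[e^{\theta\Delta}\mathbf 1_{\mathcal C}\big]=e^{-\theta Ns}\,\frac{Z_{N'}(t+\theta)}{Z_{N'}(t)}\,\mathbb P_{N',t+\theta}(\mathcal C)\longrightarrow e^{v\theta^2/2}\,\mathbb Q_a(\mathcal C). \tag{38}$$

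Let $f_{\mathcal C}$ be the density of $\Delta$ under $\mathbf 1_{\mathcal C}\,\mathbb P_{N',t}$, obtained by integrating over hyperplanes. On the ordered sector, $\Delta$ is affine, $\mathcal C$ is convex, and the density of $\mathbb P_{N',t}$ is log-concave because $V$ is convex. Marginals of log-concave functions are log-concave [20], so $f_{\mathcal C}$ is log-concave. By (38) and Lemma 2,

$$f_{\mathcal C}(0)\longrightarrow\frac{\mathbb Q_a(\mathcal C)}{\sqrt{2\pi v}}. \tag{39}$$

Write $f$ for $f_{\mathcal C}$ when $\mathcal C$ is the sure event. Then

$$\mathcal P_{N,\kappa}(s)=N\,Z_{N'}(t)\,e^{-N^2\mu s}\,f(0).$$

Equations (21), (37) and (39) now give (8), which proves Theorem 1.

The tilt does not change the conditional law given $s$. Hence

$$\mathbb P(\mathcal C\mid s)=\frac{f_{\mathcal C}(0)}{f(0)}\longrightarrow\mathbb Q_a(\mathcal C).$$

Every open set can be approximated in measure, from inside, by finite disjoint unions of such boxes. Weak convergence follows, and this proves Theorem 2. ∎

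## 6. Conclusion

For the $\beta=2$ log-gas in a polynomial potential with $V''>0$, we have obtained the double scaling limit at the infinite-order transition of the TLS. The potential and the fraction $\kappa$ determine the regular part of the probability, the local scale and the variable $a$. The crossover function $\mathcal F(a)$ and the process $\mathbb Q_a$ are universal.

Our theorems concern values of $a$ in compact subsets of $(0,\infty)$. We have not proved estimates that are uniform from this window out to the Gaussian regime or to the macroscopic gap regime. A formal matching with the Gaussian regime suggests that $\mathcal F(a)\sim\sqrt{\log(1/a)/\pi}$ as $a\to0$.

We expect the same limit for sums $\sum_{i>N-N'}f(x_i)$ with smooth $f$ and $f'>0$. It would also be interesting to find the corresponding process for other values of $\beta$. Section 2 applies unchanged in that case, but Section 4 does not.

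## Appendix A. The same transition in the one-component plasma

In the plasma of [1], with coupling $\alpha$, the rescaled displacements from the ground state are $g_i=Nx_i-2\alpha(2i-N-1)$. They are independent standard Gaussians conditioned on $g_i-g_{i+1}<4\alpha$ for all $i$. With $s_0=2\alpha\kappa(1-\kappa)$, we have $N^2(s-s_0)=\sum_{i>N-N'}g_i$.

Tilting by the exponential of $\theta$ times this sum shifts the last $N'$ Gaussians by $\theta$. This alters only the constraint between the two blocks. Hence, for $0<N'<N$,

$$\mathbb E\,e^{\theta N^2(s-s_0)}=e^{N'\theta^2/2}\;\frac{\Pr(\chi_{N-N'}+\chi'_{N'}<4\alpha+\theta)}{\Pr(\chi_{N-N'}+\chi'_{N'}<4\alpha)}.$$

Here $\chi_n$ and $\chi_n'$ denote the last displacement $g_n$ in independent plasmas of $n$ particles; reflection symmetry is used for the right block.

The crossover in the generating function is thus given by a convolution of two laws of the rightmost particle, whose limit was studied in [21]. It occurs at $\theta=O(1)$, which corresponds to $s-s_0=O(1/N)$.

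## Appendix B. Computation of the constant

Expanding the logarithm in $\omega$ gives

$$\int_0^\infty y^{z-1}\omega(y)\,dy=(2\pi)^{-z}\,\Gamma(z)\,(1-2^{-z})\,\zeta(z+1).$$

Take the value and the derivative at $z=1$, and use the functional equation of $\zeta$. This gives

$$\frac1\pi\int_{\mathbb R}\omega\,dy=\frac1{12},\qquad\frac1\pi\int_{\mathbb R}\omega\log|y|\,dy=\zeta'(-1)+\frac{\log2-1}{12}. \tag{40}$$

Let $\mathsf m(k)=1/k-1/(2\sinh(k/2))$. We have the Fourier formulas

$$\operatorname{Re}\psi(\tfrac12+iy)-\log|y|=\int_0^\infty\mathsf m(k)\cos ky\,dk,\qquad\int_{\mathbb R}\omega(y)\cos ky\,dy=\frac{2\pi\,\mathsf m(k)}k .$$

Expanding $\mathsf m^2$ and continuing the Mellin transforms of the two hyperbolic terms gives, for $-2<z<2$,

$$\int_0^\infty k^{z-1}\mathsf m(k)^2\,dk=\Gamma(z)\,\zeta(z-1)\Big(1-\frac{2^z-2}{z-1}\Big).$$

By Parseval's identity and the limit $z\to0$,

$$\frac1{2\pi}\int_{\mathbb R}\omega(y)\big[\operatorname{Re}\psi(\tfrac12+iy)-\log|y|\big]dy=\int_0^\infty\mathsf m(k)^2\,\frac{dk}k=\frac{1-\log2}{12}.$$

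Combining this with (40) gives the second line of (22).
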